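# Near-Optimal Hierarchy Recovery in Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chua, Lei and Lee showed that a hierarchy shared by $T$ tabular MDPs can be learned under a coverage condition. Their algorithm needs on the order of $KS^2A$ queries per task, plus $S^4A$ overall, where $S$, $A$ and $K$ count states, actions and exits. We obtain the same guarantee with $\tilde O(TSA/\zeta^2+S^2A/\epsilon^2)\,\mathrm{poly}(H)$ queries, where $\zeta$ is the coverage margin and $\epsilon$ is the accuracy of the learned skills. Our method detects an exit by checking whether the dynamics of one task violate the Bellman inequalities of another. Exit detection then needs neither the separation assumption nor the reachability assumptions of the earlier work. Without reachability its cost has three regimes. When there are at least $SA$ tasks, we prove lower bounds that match all three up to logarithms and powers of the horizon.

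## 1 Introduction

Hierarchical reinforcement learning reuses skills across tasks, and so depends on a way of finding the right skills. Chua, Lei and Lee (2021), henceforth CLL, gave a model in which this can be done provably. The state space splits into clusters, and the tasks have identical dynamics except at certain state-action pairs called *exits*. The learner must find the exits and learn to act inside each cluster.

CLL assume that each exit is worth at least $\alpha$ in some task, and that copying its dynamics into another task gains at least $\zeta$. They also assume that distinct exit dynamics are $\beta$-separated. With $K$ exits and $L$ entrances, and with three reachability parameters treated as constants, their main theorem has query complexity

$$
\tilde O\left[T\left(\frac{KL}{\alpha\min(\zeta,\beta)^2}+\frac{KS}{\alpha\zeta^2}+\frac{SA}{\min(\alpha,\zeta)^2}+\frac{KS^2A}{\alpha}\right)+\frac{S^4A}{\min(\epsilon,\zeta)}+\frac{S^2A}{\min(\epsilon,\zeta)^2}\right]\mathrm{poly}(H).\tag{1}
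$$

Much of this pays for estimating transition distributions and comparing them in total variation. We show that exits can be found without doing either. We make three contributions.

1. **A faster meta-training algorithm.** Under the same conventions, we replace (1) by
$$
\tilde O\left[\frac{TSA}{\zeta^2}+\frac{S_{\max}SA}{\epsilon^2}\right]\mathrm{poly}(H),\tag{2}
$$
where $S_{\max}\le S$ bounds the cluster sizes. The parameters $K$, $L$, $\alpha$ and $\beta$ no longer appear. For constant margins, the cost per task falls by a factor of $KS$.

2. **Exit detection from coverage alone.** We need coverage only for single exits, and no other assumption. Even then, the cost per task is at most $\tilde O(SA/\min(\alpha,\zeta)^2+1/(\alpha\zeta^2))\,\mathrm{poly}(H)$.

3. **Matching lower bounds.** Both terms of (2) are necessary when $S_{\max}=S$. Our general exit-detection rate is a minimum of three expressions, and it is also tight for $T\ge SA$, provided that $\alpha\le\zeta$ or $A\le S/16$. The hard instances satisfy all of CLL's assumptions.

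Throughout, tightness is up to logarithms and powers of $H$. We have not optimized those powers, and some are larger than the ones hidden in (1).

## 2 Related Work

The model, the coverage condition and the idea of borrowing dynamics between tasks are due to CLL, whose arXiv version we follow. Wen et al. (2020) study clusters and exits that are known in advance. Robert et al. (2023) and Drappo et al. (2024) also analyze learning within a given decomposition. We know of no earlier improvement of (1), and no earlier lower bound for this meta-training problem.

Separation in total variation is a standard way to tell tasks apart (Brunskill and Li, 2013). The closest later result is that of Qu et al. (2024). They locate the pairs on which two MDPs differ with $\tilde O(H^2S^2A/(\sigma\beta)^2)$ samples, assuming $\beta$-separation and that every pair is reachable with probability $\sigma$. An optimal closeness tester would still need $\sqrt S/\beta^2$ samples per pair on a general support (Chan et al., 2014). Our test depends on the support size only through logarithms.

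Reward-free exploration (Jin et al., 2020) has been sharpened by Ménard et al. (2021), Zhang et al. (2021) and Ridel and Cohen (2026). Chen and Zhang (2026) settle the case of finitely many known rewards. These works concern a single transition kernel. They already show that an $S^4A$ term is avoidable when learning one model, so the second term of (2) is mostly an adaptation of known methods. The main novelty is in the first term.

Our subroutines combine monotone Q-learning (Strehl et al., 2006), the $(1+1/H)$ recursion of Jin et al. (2018) in the staged form of Zhang et al. (2020), and two-sided value bounds (Dann et al., 2019). Collecting samples one reachability level at a time follows Wagenmaker et al. (2022); see also Al-Marjani et al. (2023). Our lower bounds build on the tree instances of Domingues et al. (2021) and the packing construction of Jin et al. (2020).

## 3 Notation

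An MDP $\mathcal M=(\mathcal S,\mathcal A,P,r,H)$ has stationary dynamics, rewards in $[0,1]$, steps $h=0,\dots,H-1$, and initial state $s_0$. We write $V^\pi_h,Q^\pi_h,V^*_h,Q^*_h$ for its value functions, and $V^*(\mathcal M)=V^*_0(s_0)$. For a pair $e=(s,a)$, let $Pv(e)=\sum_{s'}P(s'\mid e)v(s')$. The symbol $\tilde O$ hides logarithmic factors, including those in the failure probability $p$.

## 4 Setting

There are $T$ tasks $\mathcal M_t=(\mathcal S,\mathcal A,P_t,r_t,H)$. As in CLL's algorithm, the rewards are known and the dynamics are not.

**Definition 1 (Latent hierarchy; CLL).** An *exit* is a pair $e$ for which $P_t(\cdot\mid e)$ varies with $t$. Let $E$ be the set of exits. A *latent hierarchy* is a partition of $\mathcal S$ into clusters, together with a set of states called *entrances*, such that non-exits lead only to their own cluster and exits lead only to entrances.

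We write $q_t(s)$ for the largest probability with which a policy visits $s$ in $\mathcal M_t$ during steps $0,\dots,H-1$.

**Query model.** We use CLL's model. The learner picks a task, starts at $s_0$, and acts for as long as it likes before resetting. Each transition counts as one query.

## 5 Meta-Training Analysis

We first show that coverage forces each exit to violate one of a short list of linear inequalities. We then describe an algorithm that tests them.

### 5.1 From Coverage to Violated Certificates

Let $\mathcal M\setminus e$ be the MDP in which playing $e$ ends the episode without reward. Following CLL, call $e$ *$\alpha$-important* for $\mathcal M$ if $V^*(\mathcal M\setminus e)<V^*(\mathcal M)-\alpha$.

**Assumption 1 (Single-exit coverage).** There are known $\alpha,\zeta\in(0,1]$ and $C\in[1,\infty]$ such that every exit $e=(s,a)$ has a *donor* task $i$ and a *recipient* task $t$ satisfying:

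- (a) $e$ is $\alpha$-important for $\mathcal M_i$;
- (b) replacing $P_t(\cdot\mid e)$ by $P_i(\cdot\mid e)$ raises $V^*(\mathcal M_t)$ by more than $\zeta$;
- (c) $q_i(s)\ge q_t(s)/C$.

Parts (a) and (b) are CLL's coverage condition restricted to singletons. Part (c) follows from their assumption of non-limiting exit configurations, and it is vacuous when $C=\infty$. Margins larger than $1$ can be reduced to $1$, at the cost of powers of $H$.

**Definition 2 (Certificate).** A *certificate* for $\mathcal M_t$ is a sequence $U_h:\mathcal S\to[0,H-h]$, for $0\le h\le H$, such that $U_0(s_0)\le V^*(\mathcal M_t)+\zeta/2$ and

$$r_t(s,a)+P_tU_{h+1}(s,a)\le U_h(s)\qquad\text{for all }s,\ a\text{ and }h<H.$$

A certificate proves that no policy earns more than $U_0(s_0)$. Once an exit is borrowed from its donor, that conclusion is false. Only the inequalities at that exit have changed, so one of them must fail.

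**Lemma 1.** *Let $e=(s,a)$ be an exit with donor $i$ and recipient $t$, and let $U$ be any certificate for $\mathcal M_t$. Then $q_t(s)>\zeta/(2H^2)$, and for some $h$,*

$$r_t(e)+P_iU_{h+1}(e)-U_h(s)>\frac{\zeta}{2Hq_t(s)}.$$

Thus $TH$ test functions expose all the exits at once. Moreover, a certificate has to be accurate only at $s_0$. It can stay at $H-h$ on states that its task cannot reach, so we do not need a reference model of those states.

### 5.2 Algorithm Outline

Set $\eta=\min(\alpha,\zeta)$ and $\kappa=\min(C,1/\alpha)$, and define

$$
\Psi_1=\frac{\kappa SA}{\zeta^2},\qquad
\Psi_2=\frac{SA}{\eta\zeta}+\frac{\kappa S}{\zeta^2},\qquad
\Psi_3=\frac{SA}{\eta^2}+\frac1{\alpha\zeta^2},\qquad
\Psi=\min(\Psi_1,\Psi_2,\Psi_3).
$$

The algorithm has four phases, specified fully in Appendix A.1.

**Phase I: Certificate learning.** We compute a certificate $U^t$ for each task by optimistic Q-learning. The estimates only decrease, so a Bellman inequality stays true once it is established.

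**Phase II: Sampling.** In each task we collect fresh transitions from every exit for which that task is a donor. We use the cheapest of three samplers.

- Sampler 1 tries all pairs, at cost $\Psi_1$.
- Sampler 2 first discards poor actions at hard-to-reach states, at cost $\Psi_2$.
- Sampler 3 follows a near-optimal policy, at cost $\Psi_3$.

**Phase III: Exit detection.** We report a pair if its samples from some task significantly violate some certificate. This phase makes no queries.

**Phase IV: Skill learning.** We estimate the within-cluster dynamics in $\mathcal M_1$.

### 5.3 Meta-Training Guarantee

**Theorem 1 (Exit detection).** *Under Assumption 1, Phases I–III make $\tilde O(H^8\,T\Psi)$ queries and return exactly $E$ with probability at least $1-p$.*

The full guarantee concerns the following object.

**Definition 3 (Hierarchy oracle; CLL).** A *request* consists of an entrance $x$, a map $f$ from $E$ to two new absorbing states, a reward function, and a horizon $\tilde H\le H$. It defines an MDP started at $x$, in which each exit $e$ leads to $f(e)$ and the non-exits keep their shared dynamics. An *$\epsilon$-suboptimal hierarchy oracle* answers every request with an $\epsilon$-suboptimal policy.

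**Assumption 2 (Reachability; used only in Phase IV).** There are known $\rho,\epsilon_0\in(0,1]$ and $S_{\max}\le S$ with the following properties. Every entrance $x$ has $q_1(x)\ge\rho$. From $x$, the state of any exit of its cluster can be reached within $H-1$ steps, using only non-exits, with probability at least $\epsilon_0$. Every cluster has at most $S_{\max}$ states.

CLL's assumptions imply this with $S_{\max}=S$.

**Theorem 2 (Meta-training guarantee).** *Let $\bar\epsilon=\min(\epsilon,\epsilon_0)$. Under Assumptions 1 and 2, the algorithm makes*

$$\tilde O\left(H^8\,T\Psi+\frac{H^6S_{\max}SA}{\rho\,\bar\epsilon^{\,2}}\right)$$

*queries. With probability at least $1-p$, its output (a) implements an $\epsilon$-suboptimal hierarchy oracle, and (b) gives, for every entrance, the exits of its cluster.*

The running time is polynomial in the query bound. Since $\Psi\le CSA/\zeta^2$, taking $C,\rho,\epsilon_0$ constant, as in (1), gives (2). CLL's meta-test regret bound uses meta-training only through (a) and (b), so it is now available at this lower cost.

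## 6 Lower Bounds

Our lower bounds hold under the full set of *CLL conditions*, which are as follows.

1. Any two distinct distributions $P_t(\cdot\mid e)$ and $P_{t'}(\cdot\mid e)$ are at total variation distance at least $\beta$.
2. Each exit is $\alpha$-important for a donor task. For every nonempty set of exits, some task gains more than $\zeta$ when all of them are replaced by their donors' dynamics.
3. If each $(h,s,a)$ takes its dynamics from an arbitrary task, then no policy visits $s$ with probability above $C\min_tq_t(s)$.
4. Assumption 2 holds, with $q_t(x)\ge\rho$ for every $t$.

In this section, $S$ exceeds an absolute constant, $A\ge2$, $H\ge2\log_2S+6$, $C\ge4$, and $\alpha,\zeta\le1/16$. A learner makes at most $N$ queries. It must succeed with probability at least $2/3$ on every instance satisfying the CLL conditions with the stated parameters and $S_{\max}=S$.

**Theorem 3 (Exit detection).** *Suppose the learner must output $E$.*

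- *(a) If $T\ge2$ and $\alpha\le\zeta$, then $N=\Omega(TSA/\zeta^2)$. This holds with $C=4$, $\rho=\epsilon_0=1/4$, $\beta=4\zeta$, and at most one exit.*
- *(b) If $T\ge SA$, and either $\alpha\le\zeta$ or $A\le S/16$, then $N=\Omega(T\Psi)$. This holds for every finite $C\ge4$, with $\rho=\epsilon_0=1/C$ and $\beta=\eta$.*

**Theorem 4 (Hierarchy oracle).** *For $\epsilon\le1/20$ and $\rho\in(0,1]$, a learner that outputs an $\epsilon$-suboptimal hierarchy oracle needs $N=\Omega(S^2A/(\rho\epsilon^2))$.*

Theorems 3(a) and 4 match the two terms of (2). Theorem 3(b) shows that the three regimes of Theorem 1 belong to the problem itself. The proofs are in Appendix B.

## 7 Conclusion

When reachability is comparable across tasks, finding all the exits has the same worst-case cost as solving each task to accuracy $\zeta$, up to logarithms and powers of $H$. The optimal powers of $H$ remain open. So do the exact rate outside the ranges of Theorem 3 and the possible gains when $\beta$ is much larger than $\zeta$.

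## A Meta-Training Proofs

Let $\iota=c\log(2\Lambda/p)$, where $c$ is a large absolute constant. Here $\Lambda=H^8T\Psi$ in Phases I–III, and $\Lambda=H^6S_{\max}SA/(\rho\bar\epsilon^2)$ in Phase IV.

The query bounds below hold deterministically and are at most $\Lambda\,\mathrm{poly}(\iota)$. We therefore use only $\mathrm{poly}(\Lambda,\iota)$ concentration events, each failing with probability $O(\exp(-\iota/2))$. For large $c$, they all hold with probability at least $1-p$. We call this the *good event*.

### A.1 Algorithm

#### A.1.1 Subroutines

Each instance of a subroutine splits its own visits to a triple $(h,s,a)$ into consecutive *stages*, of lengths $m_1=H$ and $m_{j+1}=\lfloor(1+1/H)m_j\rfloor$. Tables are fixed during a run. After the run, each triple that has just completed a stage is updated. In the updates, $m$ is the length of that stage and $\operatorname{avg}$ is the average over it.

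**Bracket.** Initialize $\overline Q_h=H-h$ and $\underline Q_h=0$. Let $\overline V_h$ and $\underline V_h$ be their maxima over actions, with $\overline V_H=\underline V_H=0$. The *width* of $(h,s)$ is $\overline V_h(s)-\underline V_h(s)$. Let $\hat\pi$ be greedy for $\underline Q$.

A run *from $(h_0,s)$* starts with the agent at $s$. It sets an internal clock to $h_0$ and acts greedily for $\overline Q$ through step $H-1$. Stationarity allows this whatever the true elapsed time. Each visit stores $\overline y=\overline V_{h+1}(s_{h+1})$ and $\underline y=\underline V_{h+1}(s_{h+1})$. The updates are

$$
\begin{aligned}
\overline Q_h(s,a)&\leftarrow\min\{\overline Q_h(s,a),\ r(s,a)+\operatorname{avg}\overline y+H\sqrt{\iota/m}\},\\
\underline Q_h(s,a)&\leftarrow\max\{\underline Q_h(s,a),\ r(s,a)+\operatorname{avg}\underline y-H\sqrt{\iota/m}\}.
\end{aligned}
$$

**Seek$(q,X)$.** The target set $X\subseteq\mathcal S$ may shrink between runs. Initialize $W_h(s,a)=1$ and put $W_H=0$. For $h<H$, let $W_h(s)=1$ if $s\in X$, and $W_h(s)=\max_aW_h(s,a)$ otherwise.

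While $W_0(s_0)\ge q$, reset and act greedily for $W$. The run ends after $H$ actions, or as soon as $s_h\in X$ with $h<H$. The second case is a *hit*, and the caller may then continue the trajectory. Each visit stores $y=W_{h+1}(s_{h+1})$. The update is

$$W_h(s,a)\leftarrow\min\{W_h(s,a),\ (1+1/H)\operatorname{avg}y+2H\iota/m\}.$$

**Collect$(q,n,\mathcal B)$.** Here $\mathcal B$ is a set of pairs. Run Seek$(q,X)$, where $X$ consists of the states having a pair in $\mathcal B$ that this call has sampled fewer than $n$ times. On each hit, play such a pair and *record* the successor.

For $q_0\in(0,1]$, define the set of *levels* $\mathcal Q(q_0)=\{1,\frac12,\frac14,\dots\}\cap(q_0/2,1]$. Every number in $[q_0,1]$ lies in $[q,2q)$ for some level $q$.

#### A.1.2 The four phases

**Phase I.** In each task $t$, run Bracket from $(0,s_0)$ until the width there is at most $\zeta/2$. Set $U^t=\overline V$.

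**Phase II.** Put

$$n_\star=\frac{16H^4\iota}{\zeta^2},\qquad q_0=\frac{\zeta}{2H^2\kappa},\qquad n_q=\lceil n_\star\min(1,2H\kappa q)\rceil.$$

In each task, run the sampler whose index attains $\Psi$.

- *Sampler 1.* For each $q\in\mathcal Q(q_0)$, call Collect$(q,n_q,\mathcal S\times\mathcal A)$.
- *Sampler 2.* For levels $q\ge\eta/\zeta$, do the same. For each remaining $q\in\mathcal Q(q_0)$, create a new Bracket instance, set $\gamma=\eta/(2Hq)$, and take two steps.
  1. Run Seek$(q,X)$, where $X$ consists of the states $s$ for which some $(h,s)$ has width above $\gamma$. On each hit, run Bracket from such an $(h,s)$. Widths only decrease, so $X$ shrinks.
  2. Call Collect$(q,n_q,\mathcal B)$ with $\mathcal B=\{(s,\hat\pi_h(s)):s\in\mathcal S,\ h<H\}$.
- *Sampler 3.* Run a new Bracket instance from $(0,s_0)$ until the width there is at most $\alpha/2$. Then play $\hat\pi$ for $\lceil16Hn_\star/\alpha\rceil$ episodes, recording every transition.

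**Phase III.** Let $n_i(e)$ be the number of successors of $e$ recorded in task $i$, and let $\hat P_i(\cdot\mid e)$ be their empirical law. Output all pairs $e=(s,a)$ for which some $i,t,h$ satisfy $n_i(e)\ge1$ and

$$r_t(e)+\hat P_iU^t_{h+1}(e)-U^t_h(s)>H\sqrt{\iota/n_i(e)}.\tag{3}$$

**Phase IV.** Put

$$q_\circ=\frac{\rho\bar\epsilon}{4H^2S_{\max}},\qquad n_\circ=\frac{32H^4S_{\max}\iota}{\rho\bar\epsilon^2}.$$

For each $q\in\mathcal Q(q_\circ)$, call Collect$(q,\lceil n_\circ q\rceil,\mathcal S\times\mathcal A)$ in $\mathcal M_1$, using horizon $2H$ in Seek. Let $n(e)$ and $\hat P$ be the counts and empirical kernel recorded in this phase, with self-loops at unsampled pairs. Answer each request by value iteration, using $f$ on the detected exits and $\hat P$ elsewhere.

The decision to record a successor is always made before it is observed. Hence, for each phase, task and pair, the recorded successors can be realized as an initial segment of an i.i.d. sequence drawn in advance. These sequences are independent of each other and of Phase I.

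### A.2 Subroutine Analysis

Both results in this section use a deterministic counting bound, Lemma A.5, which is proved in Appendix A.5.

**Lemma A.1 (Bracket).**

- *(a) On the good event, at all times, $\overline Q_h\ge r+P\overline V_{h+1}$ and $\underline Q_h\le Q_h^{\hat\pi}\le Q_h^*\le\overline Q_h$.*
- *(b) If every run starts at width above $\gamma$, there are $\tilde O(H^5SA/\gamma^2)$ runs.*

*Proof.* (a) A given stage consists of visits with fixed indices. By Azuma–Hoeffding, $\operatorname{avg}\overline y$ is within $H\sqrt{\iota/m}$ of the average of its conditional means, except with probability $2\exp(-2\iota)$.

Each conditional mean is $P\overline V_{h+1}(s,a)$ for the table in use at that visit. Since $\overline V$ only decreases, every proposed update is at least $r(s,a)+P\overline V_{h+1}(s,a)$ for the current table and all later ones. The initial value $H-h$ has the same property.

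The symmetric argument gives $\underline Q_h\le r+P\underline V_{h+1}$. Backward induction on $h$ gives the remaining inequalities.

(b) We may assume $\gamma<H$, since otherwise there are no runs. Let $D_h^k$ be the positive part of the width at step $h$ of run $k$. Suppose the visited triple has a latest completed stage $J$, of length $m$. The action is greedy for $\overline Q$, so for any $\lambda>0$,

$$D_h^k\le\frac1m\sum_{j\in J}D_{h+1}^j+2H\sqrt{\iota/m}\le\frac1m\sum_{j\in J}(D_{h+1}^j+\lambda)+\frac{H^2\iota}{\lambda m}.$$

Lemma A.5, applied to the first $N$ runs, gives

$$N\gamma\le8NH\lambda+O\big(H^2SA(H+H^2\iota/\lambda)\log 2N\big).$$

Taking $\lambda=\gamma/(16H)$ yields $N=O(H^5SA\,\iota\log(2N)/\gamma^2)$, which proves the claim. ∎

**Lemma A.2 (Seek).**

- *(a) On the good event, when Seek stops in task $i$, every $s$ remaining in $X$ has $q_i(s)<q$.*
- *(b) If there can be at most $F$ hits, Seek stops after $\tilde O((F+H^3SA)/q)$ runs.*

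*Proof.* (a) If $y\in[0,1]$ has conditional mean $\mu$, then for $\lambda>0$, convexity gives

$$\mathbb E\exp(-\lambda y)\le\exp\big(-(1-\exp(-\lambda))\mu\big)\le\exp\big(-\lambda\mu/(1+\lambda)\big).$$

Apply Markov's inequality to the resulting supermartingale, with $\lambda=1/H$. Except with probability $\exp(-\iota)$, a given stage satisfies

$$\sum\mu\le(1+1/H)\sum y+2H\iota.$$

The values $W_h(s)$ only decrease, because $X$ shrinks and $W\le1$. As in Lemma A.1, it follows that $W_h(s,a)\ge P_iW_{h+1}(s,a)$ at all times. By backward induction, $W_0(s_0)$ bounds the probability that any policy hits $X$. At termination it is below $q$.

(b) At steps where run $k$ takes an action, let $D_h^k=W_h(s_h^k)$, and let $u_h^k$ indicate that the action produces a hit. With $D=0$ after the last action, the stored value is $y=D^k_{h+1}+u_h^k$. So Lemma A.5 applies with $B=1$ and $b=2H\iota$.

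Every run starts with $W_0(s_0)\ge q$, and a run with no actions is itself a hit. Therefore the first $N$ runs satisfy $qN\le8F+O(H^3SA\,\iota\log2N)$. ∎

In particular, Collect$(q,n,\mathcal B)$ takes $\tilde O((n|\mathcal B|+H^3SA)/q)$ runs. On the good event, it records $n$ successors of each $(s,a)\in\mathcal B$ with $q_i(s)\ge q$.

### A.3 Verifying Exit Detection

#### A.3.1 Phase I Analysis

By Lemma A.1, Phase I takes $\tilde O(H^5SA/\zeta^2)$ runs per task, and on the good event each $U^t$ is a certificate. We now prove that certificates expose exits.

*Proof of Lemma 1.* Let $\bar P$ be $P_t$ with the dynamics of $e$ replaced by $P_i(\cdot\mid e)$. Let $\pi$ be optimal for $(\bar P,r_t)$. Assumption 1(b) and telescoping give

$$\frac\zeta2<\mathbb E_{\bar P,\pi}\sum_{h<H}\big[r_t(s_h,a_h)+\bar PU_{h+1}(s_h,a_h)-U_h(s_h)\big].$$

Terms with $(s_h,a_h)\ne e$ are nonpositive. The others are at most

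$$R=\max_h\,[r_t(e)+P_iU_{h+1}(e)-U_h(s)].$$

Up to the first visit to $s$, trajectories have the same law under $\bar P$ and $P_t$. The expected number of plays of $e$ is thus at most $Hq_t(s)$. Hence $R>0$ and $\zeta/2<RHq_t(s)$. Both claims follow, since $R\le H$. ∎

#### A.3.2 Phase II Analysis

**Proposition A.3.** *Sampler $j$ makes $\tilde O(H^8\Psi_j)$ queries per task. On the good event, every exit $e=(s,a)$ with donor $i$ and recipient $t$ has $n_i(e)\ge n_\star q_t(s)^2$.*

*Proof.* We start with CLL's observation that importance forces visits. The returns of a policy in $\mathcal M_i$ and $\mathcal M_i\setminus e$ differ only when it plays $e$, and then by at most $H$. So a $\delta$-suboptimal policy plays $e$ with probability above $(\alpha-\delta)/H$. In particular, $q_i(s)>\alpha/H$.

Together with Assumption 1(c) and Lemma 1, this gives

$$q_i(s)\ge q_0,\qquad q_t(s)^2\le\min\{1,H\kappa q_i(s)\}.$$

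Let $q^*$ be the level with $q^*\le q_i(s)<2q^*$. Then $n_{q^*}\ge n_\star q_t(s)^2$. Also, every level satisfies

$$\frac1q\le\frac{4H^2\kappa}{\zeta}\le\frac{4H^2}{\eta\zeta},\qquad\frac{n_q}q\le3n_\star\min\Big(\frac1q,\,H\kappa\Big).\tag{4}$$

There are logarithmically many levels, and each trajectory has $O(H)$ steps. It therefore suffices to bound the number of trajectories by $\tilde O(H^7\Psi_j)$, one level at a time.

*Sampler 1.* The call at level $q^*$ records enough successors of $e$. By (4), each call takes $\tilde O(H^5\kappa SA/\zeta^2)$ runs.

*Sampler 2: correctness.* If $q^*\ge\eta/\zeta$, the same argument applies. Otherwise, it suffices to show that $e\in\mathcal B$ at level $q^*$.

By Lemma A.2(a), the first step ends with $s\notin X$. Lemma A.1(a) then gives, for all $h$,

$$Q_h^*(s,\hat\pi_h(s))\ge\underline V_h(s)\ge V_h^*(s)-\gamma.$$

Consider the policy that follows $\hat\pi$ at $s$ and an optimal policy elsewhere. Its suboptimality is the expected sum of the gaps $V_h^*(s_h)-Q_h^*(s_h,a_h)$. This is at most $\gamma Hq_i(s)<\eta\le\alpha$. The policy must therefore play $e$ with positive probability, so $a=\hat\pi_h(s)$ for some $h$.

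*Sampler 2: cost.* By (4), a level $q\ge\eta/\zeta$ takes $\tilde O(H^4SA/(\eta\zeta))$ runs.

At a level $q<\eta/\zeta$, Lemma A.1(b) bounds the number of hits in the first step by $\tilde O(H^7SAq^2/\eta^2)$. The number of trajectories in that step is thus

$$\tilde O\Big(\frac{H^7SAq}{\eta^2}+\frac{H^3SA}q\Big)=\tilde O\Big(\frac{H^7SA}{\eta\zeta}\Big).$$

Since $|\mathcal B|\le HS$, the second step takes $\tilde O(H^6\kappa S/\zeta^2+H^5SA/(\eta\zeta))$ runs, again by (4).

*Sampler 3.* By Lemma A.1(a), $\hat\pi$ is $\alpha/2$-suboptimal. Each episode therefore plays $e$ with probability above $\alpha/(2H)$. The number of such episodes has mean at least $8n_\star$. By a Chernoff bound, it is at least $n_\star$ except with probability $\exp(-\iota)$. The total number of runs is $\tilde O(H^5SA/\alpha^2+H^5/(\alpha\zeta^2))$. ∎

#### A.3.3 Proof of Theorem 1

Condition on Phase I. Apply Hoeffding's inequality to each initial segment of each recorded sequence. On the good event, for all $i,t,h,e$ with $n_i(e)\ge1$,

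$$|(\hat P_i-P_i)U^t_{h+1}(e)|\le H\sqrt{\iota/n_i(e)}.\tag{5}$$

If $e\notin E$, then $P_i(\cdot\mid e)=P_t(\cdot\mid e)$ for all $i,t$. The certificate inequality and (5) rule out (3).

If $e=(s,a)\in E$, take its donor $i$ and recipient $t$. Proposition A.3 gives

$$2H\sqrt{\iota/n_i(e)}\le\frac{\zeta}{2Hq_t(s)}.$$

Lemma 1 and (5) then imply (3) for some $h$. So the output is exactly $E$.

Finally, $\Psi\ge SA/\zeta^2$, so Phases I and II together make $\tilde O(H^8T\Psi)$ queries. ∎

### A.4 Proving the Meta-Training Guarantee

We adapt the argument of Jin et al. (2020), as used by CLL. The following concentration bound depends only on the size of one cluster.

**Lemma A.4.** *On the good event, for every cluster $Z$, every $\nu:Z\to\mathcal A$ and every $v\in[0,H]^Z$,*

$$\sum_{s\in Z:\,(s,\nu(s))\notin E}n(s,\nu(s))\,\big[(\hat P-P_1)v(s,\nu(s))\big]^2\le H^2|Z|\iota.$$

*Proof.* The left side is convex in $v$, so it suffices to treat $v\in\{0,H\}^Z$. Fix $v$ and $\nu$. Also fix a count in $\{0,\dots,N\}$ for each state, where $N$ is the query bound for Phase IV.

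After division by $H^2$, the summands are independent variables $Y_s$. Hoeffding's inequality gives $\Pr(Y_s>u)\le2\exp(-2u)$, so $\mathbb E\exp(Y_s)\le3$. Their sum therefore exceeds $|Z|\iota$ with probability at most $(3\exp(-\iota))^{|Z|}$.

A union bound over the $(2A(N+1))^{|Z|}$ choices leaves failure probability at most $\exp(-\iota/2)$. ∎

*Proof of Theorem 2.* By Lemma A.2, Phase IV takes $\tilde O(SAn_\circ+H^3SA/q_\circ)$ runs of length $O(H)$. With Theorem 1, this gives the query bound. We now work on the good event, so the detected exits are exactly $E$.

Let $q^+(s)$ be the analogue of $q_1(s)$ for horizon $2H$. If $q^+(s)\ge q_\circ$, then Collect guarantees $n(s,a)\ge n_\circ q^+(s)/2$ for every $a$.

Fix a request with entrance $x$ in cluster $Z$, and a deterministic policy $\pi$. For $s\in Z$, let $d_h(s)$ be the probability of being at $s$ at step $h$ in the requested MDP. In $\mathcal M_1$, one can first reach $x$ with probability at least $\rho$ and then follow $\pi$. Hence $d_h(s)\le q^+(s)/\rho$.

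Let $\hat V^\pi$ be the value of $\pi$ in the estimated MDP. Put $\xi_h(s)=(\hat P-P_1)\hat V^\pi_{h+1}(s,\pi_h(s))$ at non-exits, and $\xi_h(s)=0$ at exits. Telescoping gives

$$|\hat V_0^\pi(x)-V_0^\pi(x)|\le\sum_{h<\tilde H}\sum_{s\in Z}d_h(s)|\xi_h(s)|.$$

Fix $h$. The states with $q^+(s)<q_\circ$ contribute at most $HS_{\max}q_\circ/\rho=\bar\epsilon/(4H)$. By Cauchy–Schwarz and Lemma A.4, the other states contribute at most

$$\Big(\frac2{\rho n_\circ}\sum_{s\in Z}n(s,\pi_h(s))\,\xi_h(s)^2\Big)^{1/2}\le\Big(\frac{2H^2S_{\max}\iota}{\rho n_\circ}\Big)^{1/2}=\frac{\bar\epsilon}{4H}.$$

So every deterministic policy, in every request, is evaluated to within $\bar\epsilon/2$. This proves (a).

For (b), take $e\in E$ and make a request from $x$ with horizon $H$ and reward $\mathbf 1_e$. If $e$ belongs to $Z$, the estimated optimal value is at least $\epsilon_0-\bar\epsilon/2>0$. Otherwise it is zero, because estimated non-exit transitions never leave $Z$. ∎

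### A.5 A Technical Lemma

**Lemma A.5.** *Consider $N$ runs, where run $k$ acts at consecutive steps of $\{0,\dots,H-1\}$ starting at $h_k$. Attach numbers $D_h^k\in[0,B]$ and $u_h^k\ge0$ to its actions, and set $D_h^k=0$ after its last action. Suppose that, whenever the triple visited by run $k$ at step $h$ has a latest completed stage $J$ (a set of $m$ earlier runs),*

$$D_h^k\le\frac{1+1/H}m\sum_{j\in J}(D_{h+1}^j+u_h^j)+\frac bm.$$

*Then*

$$\sum_kD^k_{h_k}\le8\sum_{k,h}u_h^k+O\big(H^2SA(B+b)\log2N\big).$$

*Proof.* Since $m_j\ge H$, we have $m_{j+1}\ge(1+1/(2H))m_j$. Each triple therefore completes $O(H\log2N)$ stages. Its first stage has $H$ visits, and a stage of length $m$ is the latest completed stage for at most $(1+1/H)m$ visits.

Let $F_h$ be the sum of $D_h^k$ over runs with $h_k=h$, and let $G_h$ be the sum over runs with $h_k<h$. Put $w=(1+1/H)^2$. Summing the hypothesis over all visits at step $h$, and bounding first-stage visits by $B$, gives

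$$F_h+G_h\le w\Big(G_{h+1}+\sum_ku_h^k\Big)+O\big(HSA(B+b)\log2N\big).$$

Multiply by $w^h$ and sum over $h<H$. The $G$ terms cancel, because $G_0=G_H=0$. The claim follows from $1\le w^h\le w^H<8$. ∎

## B Lower Bound Proofs

Let $\mathcal A=\{0,\dots,A-1\}$. In every binary tree below, action $0$ goes left and all other actions go right. The states used in a construction form one cluster. Any leftover states are unreachable absorbing singletons, and are not entrances.

### B.1 A Change of Measure

Our instances contain fair coins with a good and a bad outcome. To *bias* a pair by $x$, where $|x|\le1/4$, is to change the good probability of its coin to $1/2+x$. Each family has one null instance and several alternatives with the same rewards.

**Lemma B.1.** *Suppose an alternative biases pairs $e$ of one task $i$ by amounts $x_e$, and its exit set differs from that of the null. Let $N_{i,e}$ count the plays of $e$ in task $i$. A learner that succeeds on both instances has*

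$$\sum_ex_e^2\,\mathbb E_{\rm null}N_{i,e}\ge\frac1{15}.$$

*Proof.* We have $\mathrm{kl}(\frac12,\frac12+x)=-\frac12\log(1-4x^2)\le3x^2$. By the chain rule, the divergence between the two transcript laws is at most $3\sum_ex_e^2\,\mathbb E_{\rm null}N_{i,e}$. By data processing, it is at least $\mathrm{kl}(\frac23,\frac13)>\frac15$. ∎

### B.2 The Hard Instances

**Base dynamics.** Let $n$ be the largest power of two with $3n+3\le S$, and fix $\sigma\in[1/C,1/2]$.

- A binary tree leads from $s_0$ to leaves $u_1,\dots,u_n$.
- Each action at $u_j$ leads to the *site* $x_j$ with probability $\sigma$. Otherwise it tosses a fair coin between $g'$ (good) and $b'$.
- Each action at $x_j$ tosses a fair coin between $g$ (good) and $b$.
- Deterministically, $g'\to g$, $b'\to b$, and $g,b\to s_0$.

A trajectory consists of *laps* of fixed length $\log_2n+3\le H/2$, and the optimal value is the sum of the optimal lap values. We compute importance and gains on one complete lap. This suffices because, on any lap, forbidding a pair cannot raise the value and the replacements we use cannot lower it.

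**Helper tasks.** Call the pairs $(u_j,a)$ with $a\ne0$ *gates*. Each gate has a helper task, which differs from the base dynamics only in that the gate leads to $x_j$ surely. Its reward is $1$ on that gate and at $g$. One further helper has the base dynamics and reward $1$ at every site. Unspecified rewards are zero.

There are at most $nA\le T/3$ helpers when $T\ge SA$. The other $T'\ge T/2$ tasks are *search tasks*. In each family below, an alternative modifies one search task $i$.

**Family 1** (for $\alpha\le\zeta$). Take $\sigma=\max(1/C,\alpha/(2\zeta))$. Search tasks have the base dynamics and reward $1$ at $g$. Alternative $(i,j,a)$, with $a\ne0$, biases $(x_j,a)$ by $4\zeta$. Forbidding that pair in task $i$ loses $4\zeta\sigma\ge2\alpha$.

**Family 2** (for $\alpha\le\zeta$). Take $\sigma=\max(1/C,2\alpha)$. Search tasks have the base dynamics, with reward $1$ at $g$ and on every $(x_j,1)$. Alternative $(i,j,a)$, with $a\ne0$, biases $(u_j,a)$ by $4\alpha$ and $(x_j,1)$ by $4\zeta$.

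The lap value in task $i$ is then $\frac12+\sigma+4\alpha(1-\sigma)+4\zeta\sigma$. Without $(x_j,1)$, it is at most $\frac12+\max\{\sigma,4\alpha(1-\sigma)\}$. The loss is at least $2\alpha$.

**Family 3.** Take $\sigma=\max(1/C,2\alpha)$ and $k=\min(n,\lfloor\sigma/(2\alpha)\rfloor)$. Search tasks are as in Family 2, except that the gate $(u_1,1)$ earns reward $1$ and spreads its site probability $\sigma$ evenly over $x_1,\dots,x_k$. Alternative $(i,j)$, with $j\le k$, biases $(x_j,1)$ by $4\zeta$.

A policy that avoids this pair loses at least $\sigma/k\ge2\alpha$ if it uses the rewarded gate, and at least $1$ otherwise.

**Lemma B.2.** *All instances of Families 1–3 satisfy the CLL conditions with $\beta=\eta$ and $\rho=\epsilon_0=1/C$.*

*Proof.* Declare every state of the main cluster an entrance. The exits are the gates and, in an alternative, one site pair. Distinct dynamics of a pair are at distance at least $\min(4\zeta,2\alpha,\sigma/2,1/2)$, where the term $\sigma/2$ arises only in Family 3 and is then at least $\alpha$. This gives condition 1.

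Forbidding a gate in its helper loses $1$. The biased site pair is $\alpha$-important in task $i$ by the calculations above.

Now take a nonempty set of exits. If it contains a gate, borrowing it into the last helper raises the lap value from $\sigma$ to $1$. Otherwise it consists of one pair at a site $x_j$, and borrowing it into the helper of $(u_j,1)$ gains $4\zeta$. This gives condition 2.

Action $0$ and the tree moves are never exits. Using only these, any state of the cluster can be reached from any other in fewer than two laps, with probability at least $\min(\sigma,1/4)\ge1/C$. This gives conditions 3 and 4. ∎

For $\alpha>\zeta$, we need a family that hides the recipient rather than the donor.

**Family 4** (for $A\le S/16$). Let $n$ be the largest power of two with $8n+1\le S$, so that $A\le n$. A tree leads to $u_1,\dots,u_n$. Then:

- every action at $u_j$ leads to $x_j$;
- action $a$ at $x_j$ leads to $y_{j+a}$, with indices modulo $n$;
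- every action at $y_j$ leads to $s_0$.

Each of these three moves first tosses a fair coin between a good and a bad intermediate state attached to its destination. A lap has length $\log_2n+6\le H/2$. The default reward is $1$ at every good state.

The gates are now $(u_j,a)$ and $(y_j,a)$ for $a\ne0$. Each gate has a helper, with the default reward, in which its coin is surely good. Each $(x_j,a)$ with $a\ne0$ has a helper with fair coins and reward $1$ on that pair only. One further helper, and all search tasks, have fair coins and the default reward. There are at most $3nA\le T/2$ helpers.

Alternative $(i,j,a)$, with $a\neq0$, biases $(u_j,a)$ and $(y_{j+a},a)$ by $4\zeta$, and biases $(x_j,a)$ by $-4\zeta$. Since $A\le n$, the pair $(x_j,a)$ is the only route from the first biased gate to the second. So task $i$ has lap value $\frac32+4\zeta$. Borrowing the fair coin of $(x_j,a)$ from its helper raises this to $\frac32+8\zeta$.

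Every other nonempty set of exits contains a gate, and gains at least $1/2$ in the last helper. Forbidding any exit in its own helper loses at least $1/2$. Distinct dynamics are at distance at least $4\zeta$. Finally, non-exits reach every state of the cluster from every other within two laps, with probability at least $1/2$. So the conclusion of Lemma B.2 holds for this family too.

### B.3 Proof of Theorem 3

**Part (b).** Under the nulls of Families 1–3, each leaf action in a search task leads to a site with probability exactly $\sigma$. The expected number of site actions in search tasks is therefore at most $\sigma N$. The total number of actions is at most $N$.

We average Lemma B.1 over the alternatives of each family. We use $T'=\Omega(T)$ and $n=\Omega(S)$. In Families 2 and 3 we also use $1/\sigma\ge\kappa/2$, and in Family 3 that $k/\sigma\ge\min(n/\sigma,1/(4\alpha))$. In Family 4, each pair of a search task is biased by at most one alternative.

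| Family | Quantity that is at least $1/15$ | Order of the lower bound on $N/T$ |
|---|---|---|
| 1 | $\dfrac{16\zeta^2\sigma N}{T'n(A-1)}$ | $\ell_1=\min\left(\dfrac{\kappa SA}{\zeta^2},\dfrac{SA}{\alpha\zeta}\right)$ |
| 2 | $\dfrac{16\alpha^2N}{T'n(A-1)}+\dfrac{16\zeta^2\sigma N}{T'n}$ | $\ell_2=\min\left(\dfrac{\kappa S}{\zeta^2},\dfrac{SA}{\alpha^2}\right)$ |
| 3 | $\dfrac{16\zeta^2\sigma N}{T'k}$ | $\ell_3=\min\left(\dfrac{\kappa S}{\zeta^2},\dfrac1{\alpha\zeta^2}\right)$ |
| 4 | $\dfrac{16\zeta^2N}{T'n(A-1)}$ | $\ell_4=\dfrac{SA}{\zeta^2}$ |

For nonnegative numbers,

$$\min(x,\ y_1+y_2,\ z_1+z_2)\le\min(x,y_1)+\min(y_2,z_1)+\min(y_2,z_2).$$

If $\alpha\le\zeta$, this gives $\Psi\le\ell_1+\ell_2+\ell_3$. If $\alpha>\zeta$, then $\Psi\le\min(\Psi_2,\Psi_3)=\ell_3+\ell_4$. In both cases, $N=\Omega(T\Psi)$.

**Part (a).** Use Family 1 with $\sigma=1/2$ and no helpers. The null has no exits, and each alternative has one. Forbidding that exit in task $i$ loses $2\zeta>\alpha$, and borrowing it into any other task gains $2\zeta>\zeta$. Its two distributions are at distance $4\zeta$. Conditions 3 and 4 hold with $C=4$, as in Lemma B.2. The first row of the table, with $T'=T$, gives $N=\Omega(TSA/\zeta^2)$. ∎

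### B.4 Proof of Theorem 4

Let $n$ be the largest power of two with $4n+1\le S$, and put $\Delta=20\epsilon$. By the Gilbert–Varshamov bound, there is a set $\Theta\subseteq\{\pm1\}^n$ with $\log|\Theta|=\Omega(n)$ whose distinct elements have inner product at most $n/4$.

**The instance.** All tasks are identical, so there are no exits. From $s_0$, the agent enters a binary tree with probability $\rho$, and otherwise enters an absorbing sink. The leaves $x_1,\dots,x_n$ are the entrances. They lead to $2n$ states $y_l^\pm$, which lead to the sink.

At a leaf, action $0$ has a uniform successor. For each $j$ and each $a\ne0$, draw $\theta^{j,a}$ independently and uniformly from $\Theta$, and set

$$P(y_l^\pm\mid x_j,a)=\frac{1\pm\Delta\theta_l^{j,a}}{2n}.$$

The CLL conditions hold, since each entrance is reachable with probability $\rho$ and the other requirements are trivial.

**An oracle determines $\theta$.** Fix $j$, $a\ne0$ and $v\in\Theta$. Make a request from $x_j$ with horizon $2$. Give reward $(1\pm v_l)/2$ at $y_l^\pm$, reward $1/2$ on $(x_j,a)$, reward $1/2+\Delta/4$ on $(x_j,0)$, and zero elsewhere.

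Action $a$ has value $1+\Delta\langle\theta^{j,a},v\rangle/(2n)$. Action $0$ has value $1+\Delta/4$, and all other actions have value at most $1$.

- If $v=\theta^{j,a}$, then $a$ is best by at least $5\epsilon$. An $\epsilon$-suboptimal policy plays it with probability at least $4/5$.
- Otherwise, $a$ is suboptimal by at least $5\epsilon/2$. An $\epsilon$-suboptimal policy plays it with probability at most $2/5$.

So a valid oracle reveals every $\theta^{j,a}$.

**The information bound.** By Fano's inequality, the mutual information between $\theta$ and the transcript is at least

$$\tfrac23\,n(A-1)\log|\Theta|-\log2=\Omega(S^2A).$$

It is also at most the average divergence from the transcript law under $\theta$ to the transcript law with all leaf actions uniform. Each leaf action contributes at most $\Delta^2$ to this divergence, by the $\chi^2$ bound. There are at most $N$ trajectories, and each enters the tree with probability $\rho$ and plays at most one leaf action. Hence the mutual information is at most $\rho N\Delta^2$, which gives $N=\Omega(S^2A/(\rho\epsilon^2))$. ∎
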